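\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{enumitem}
\setlist[enumerate]{label=\textit{(\alph*)}}
\theoremstyle{definition}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{proposition}{\indent Proposition}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ss}{\mathcal{S}_{\rm s}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\SL}{\mathcal{L}}
\newcommand{\SM}{\mathcal{M}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\ud}{u_{\rm d}}
\DeclareMathOperator{\intr}{int}
\allowdisplaybreaks

\begin{document}

\title{Overlapping Perception Suffices for All-Time Barrier-Function Safety of Bracket-Generating Robots with Unconstrained Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
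\maketitle

\begin{abstract}
We consider a robot that periodically perceives a set of configurations known to be safe for $N+1$ periods. The soft-maximum method of Safari and Hoagg gives safety up to a maximal existence time, provided that the composite barrier function satisfies a validity assumption. We remove that assumption and obtain safety for all time for smooth robots with bracket-generating kinematics in dimension at least two, any number of integrators in each input channel, and unconstrained inputs. The perceived sets need only satisfy an overlap condition, which cannot be dropped. The closed-form optimal control is unchanged, but it uses a new barrier function that is smooth, causal, and valid by construction. We also determine which compact sets of configurations can be certified against all future data. They are exactly those whose rest states lie in finitely many disjoint smoothly embedded open balls of the perceived state set. In a planar workspace, they are the sets that surround no point outside the perceived region.
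\end{abstract}

\section{Introduction}

A robot in an unmapped environment knows only what it has sensed, and if obstacles move, then that knowledge expires. Control barrier functions (CBFs) turn a known safe set into a constraint on the control \cite{ames,xiao}. With online perception, the barrier function must repeatedly absorb new data and discard old data without losing forward invariance.

Safari and Hoagg \cite{SH} address this problem by composing the $N+1$ latest local barrier functions with a time-varying soft maximum. Their main result \cite[Theorem~2]{SH} shows that a closed-form optimal control keeps the state in the safe set. It has two limitations. First, it assumes that the composite function is a valid barrier function \cite[(A5)]{SH}. This is a condition on data that have not yet been received, and Section~\ref{sec:app} shows that it can fail for both robots in \cite{SH}. Second, it gives safety only up to a maximal existence time, which is not shown to be infinite. The extension to input constraints \cite{SH2} has the same two limitations. The question of when the validity assumption holds, and the comparison of different compositions, are left open in \cite{SH}.

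Other methods combine or switch among barrier functions as data arrive \cite{glotfelter,lutkus}, verify a fixed union of barrier functions \cite{jiang}, or enlarge a family of backup sets online \cite{uzun}. The method of \cite{gatekeeper} gives safety for all time using backup sets that remain safe indefinitely. For hidden moving obstacles, \cite[Theorem~1]{kim} proves recursive feasibility, assuming that the solution is forward complete and that the state lies in the new recoverable set after every update. These results do not derive all-time safety from the overlap of sets that all expire.

We do so for robots with bracket-generating kinematics, arbitrary integrator chains, unconstrained inputs, and constraints on the configuration. This class is narrower than the control-affine class of \cite{SH}, but it contains both design models used there and allows arbitrary relative degree. Theorem~\ref{thm:main} shows that, under an overlap condition, the closed-form control of \cite{SH} with a new causal barrier function is safe for all time. The invariant set can be made to contain any compact set that meets a topological condition, except during an arbitrarily short interval after each update. If the union of the $N$ latest sets is bounded, then such a set can fill all but an arbitrarily small part of its volume. Theorem~\ref{thm:sharp} shows that neither the overlap condition nor the topological condition can be weakened. In particular, a smooth composition cannot always retain the whole union, whether or not it uses the soft maximum. This obstruction comes from the expiry of data and differs from the Brockett-type obstructions for a fixed safe set in \cite{kvalheim,desa}.

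The proofs use several known ideas. Barrier functions built from the flow of a backup control appear in \cite{gurriet}, and integrating a penalty along a flow is the method of Zubov (see \cite{meng}). Control of diffeomorphisms by bracket-generating driftless systems is due to Agrachev and Caponigro \cite{AC}. We prove an approximate, localized version for systems with integrators, using the Lie-saturation technique of Jurdjevic and Kupka \cite{jurdjevic}.

\section{Notation}

Let $\N\triangleq\{0,1,\ldots\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\intr A$ be the interior of $A$. Smooth means infinitely differentiable, and component means connected component. We write $L_f\psi\triangleq\frac{\partial\psi}{\partial x}f$, and $e^{X}$ is the time-one flow of the vector field $X$. For an open set $\Omega$, the group $\SG(\Omega)$ consists of the finite compositions of maps $e^X$, where $X$ is smooth with compact support in $\Omega$.

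A function of $(t,x)$ is \emph{regular} if it is continuous and is Lipschitz in $x$ on each compact set. We fix a smooth $\eta\colon\R\to[0,1]$ with $\eta=0$ on $(-\infty,0]$, $\eta=1$ on $[1,\infty)$, and $\eta'>0$ on $(0,1)$.

\section{Cells and Simple Sets}

In this section, $\Omega\subseteq\R^p$ is open and nonempty, $p\ge2$, and $A\subset\Omega$ is compact.

\begin{definition}
A \emph{cell} of $\Omega$ is an open subset of $\Omega$ that is diffeomorphic to $\R^p$. The set $A$ is \emph{simple in $\Omega$} if it is covered by finitely many pairwise disjoint cells of $\Omega$.
\end{definition}

The following facts show how large simple sets can be. Both results of this section are proved in Appendix~\ref{app:top}.

\begin{proposition}\label{prop:simple}
Let $s\in\N$. Then:
\begin{enumerate}
\item If $A$ is simple in $\Omega$, then so are $A\cup\{y\}$ for each $y\in\Omega$ and all sufficiently small compact neighborhoods of $A$.
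\item If $A$ is simple in $\Omega$, then $A\times\{0\}$ is simple in $\Omega\times\R^s$. If $A\times\{0\}$ is simple in $\Omega\times\R^s$, then so is $A\times Z$ for each compact $Z\subseteq\R^s$.
\item If $\Omega$ is star shaped, then it is a cell. If $\Omega$ is connected, then it has a cell whose complement in $\Omega$ has measure zero.
\item If $p=2$, then the following are equivalent: $A$ is simple in $\Omega$; $A\times\{0\}$ is simple in $\Omega\times\R^s$; every bounded component of $\R^2\setminus A$ lies in $\Omega$.
\end{enumerate}
\end{proposition}

A simple set can be compressed into any open set to which it is connected, while a star-shaped part is held fixed.

\begin{proposition}\label{prop:compress}
Let $A$ be simple in $\Omega$, and let $D\subseteq\Omega$ be an open set that meets every component of $\Omega$ that meets $A$. Let $B\subseteq A\cap D$ be empty, or compact and star shaped. Then, there exists $\Psi\in\SG(\Omega\setminus B)$ such that $\Psi(A)\subset D$.
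\end{proposition}

\section{Problem Formulation}

Consider a robot with configuration $q\in\R^d$, $d\ge2$, and dynamics
\begin{equation}\label{eq:robot}
\dot q=\sum_{j=1}^m G_j(q)w_j,\quad w_j^{(r_j)}=v_j,\quad v=\beta(x)+\Lambda(x)u,
\end{equation}
where $r_1,\ldots,r_m\in\N$ and the control $u\in\R^m$ is unconstrained. The state is $x=(q,z)\in\R^n$, where $z\in\R^{n-d}$ collects $w_j,\ldots,w_j^{(r_j-1)}$ for all $j$ with $r_j\ge1$. We assume that $G_j$, $\beta$, and $\Lambda$ are smooth and that $\Lambda(x)$ is invertible. We also assume that $G_1,\ldots,G_m$ vanish nowhere and are \emph{bracket generating}, that is, they and their iterated Lie brackets span $\R^d$ at every point. In particular, $m\ge2$. Examples include integrator chains of any order, fully actuated mechanical systems, and unicycles with inertia. We write \eqref{eq:robot} as $\dot x=f(x)+g(x)u$.

The safe set $\Ss(t)\subseteq\R^n$ is unknown. Let $T>0$, $t_k\triangleq kT$, and $I_k\triangleq[t_k,t_{k+1}]$. At time $t_k$, perception provides a continuous $b_k\colon\R^d\to\R$ such that $O_k\triangleq\{q\colon b_k(q)>0\}$ is nonempty. Let $N$ be a positive integer, set $O_i\triangleq O_0$ for $i<0$, and define
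\begin{equation*}
W_k\triangleq\bigcup_{i=k-N}^{k}O_i,\qquad V_k\triangleq\bigcup_{i=k-N+1}^{k}O_i .
\end{equation*}
We make two assumptions for all $k\in\N$:
\begin{enumerate}[label=(H\arabic*),leftmargin=1cm]
\item $O_k\times\R^{n-d}\subseteq\Ss(t)$ for all $t\in[t_k,t_{k+N+1}]$.
\item Every component of $W_k$ meets $V_k$.
\end{enumerate}

Assumption (H1) is \cite[(A1)]{SH} for the open sets $O_k$. It implies that $W_k$ is safe during $I_k$ and that $V_k$ remains safe during $I_{k+1}$. Note that $W_k=V_{k-1}\cup V_k$. The overlap condition (H2) can be checked at time $t_k$. It holds if each $O_k$ is connected and meets $O_{k+1}\cup\cdots\cup O_{k+N}$, which is \cite[(A4)]{SH} for connected open sets. We assume nothing about the derivatives of $b_k$.

As in \cite{SH}, the cost is
\begin{equation*}
J(t,x,u)\triangleq\tfrac12u^\rmT Q(t,x)u+c(t,x)^\rmT u,
\end{equation*}
where $Q$ and $c$ are regular and $Q$ is symmetric positive definite. Its unconstrained minimizer is the desired control $\ud\triangleq-Q^{-1}c$.

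\begin{definition}
A nonempty compact set $K\subset V_k$ is \emph{admissible in $V_k$} if $K\times\{0\}$ is simple in $V_k\times\R^{n-d}$.
\end{definition}

Admissibility depends on the dynamics only through the dimension $n$. By Proposition~\ref{prop:simple}(b), nonempty simple sets are admissible. If $V_k$ is bounded, then Proposition~\ref{prop:simple}(c), applied to finitely many components, gives simple sets that omit an arbitrarily small volume of $V_k$.

The designer specifies where the desired control must be left unchanged. Fix a compact set $Z\subseteq\R^{n-d}$ containing $0$. At each time $t_k$, the following may be selected using any information available then, including $x(t_k)$:
\begin{enumerate}[label=(D\arabic*),leftmargin=1cm]
\item A set $K_k$ that is admissible in $V_k$, and a transition time $\tau_k\in(0,T)$.
\item A set $B_k$, which may be empty. If $k\ge1$ and $K_{k-1}$ is simple in $V_{k-1}$, then $B_k$ may instead be any compact star-shaped subset of $K_{k-1}\cap K_k$.
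\end{enumerate}
Define $E_0\triangleq I_0\times K_0\times Z$ and, for $k\ge1$,
\begin{equation}\label{eq:E}
E_k\triangleq\big([t_k+\tau_k,t_{k+1}]\times K_k\times Z\big)\cup\big(I_k\times B_k\times Z\big).
\end{equation}
We seek a regular feedback that is safe for all time and equals $\ud$ on each $E_k$. It must be \emph{causal}: on $I_k$, it may depend only on data and selections from times $t_0,\ldots,t_k$.

\section{Time-Varying Barrier Function}\label{sec:barrier}

This section builds a barrier function that is valid for all data satisfying (H2). On each period, a backup control moves the entire current invariant set out of the region that is about to expire. The barrier function for the period is built from this backup control, so its superlevel set initially contains the previous one. This nesting makes the transition between the two functions valid.

The first step is to realize the maps of Proposition~\ref{prop:compress} with the dynamics \eqref{eq:robot}. Let $F\subset\R^d$ be compact. A \emph{maneuver in $F$} is a finite sequence of smooth feedbacks $v=v(x)$ with compact support in $\intr F\times\R^{n-d}$, each applied for a fixed time. A continuous $\Psi\colon\R^n\to\R^n$ is \emph{attainable in $F$} if, for each compact $A\subset\R^n$ and $\varepsilon>0$, there is a maneuver in $F$ of duration less than $\varepsilon$ with the following property. For every $x=(q,z)\in A$, the solution from $x$ exists throughout the maneuver, its configuration stays within $\varepsilon$ of $F\cup\{q\}$, and it ends within $\varepsilon$ of $\Psi(x)$. Appendix~\ref{app:attain} proves the next result.

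\begin{proposition}\label{prop:attain}
Every $\Psi\in\SG(\intr F\times\R^{n-d})$ is attainable in $F$.
\end{proposition}

Next, we define compact sets $P_k\subset V_k$ recursively. For $k\ge1$, the set $P_{k-1}$ meets finitely many components of $W_k$. Using (H2), add to $K_k$ one point of $V_k$ from each of them. For $k=0$, add nothing. By Proposition~\ref{prop:simple}(a), the resulting set has a compact neighborhood $P_k$ that is admissible in $V_k$, and that is simple in $V_k$ if $K_k$ is. The following result provides the backup control.

\begin{proposition}\label{prop:backup}
Assume (H2). Let $A_0=\emptyset$, and for $k\ge1$ let $A_k\subseteq P_{k-1}\times\R^{n-d}$ be compact. Define $\Gamma_k\triangleq(\{t_k\}\times A_k)\cup E_k$. Then, there is a smooth $\pi_k\colon\R\times\R^n\to\R^m$ such that every solution of \eqref{eq:robot} with $u=\pi_k$ that starts in $\Gamma_k$ exists through $t_{k+1}$, satisfies $q\in W_k$ up to that time, and satisfies $q(t_{k+1})\in\intr P_k$.
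\end{proposition}

\begin{proof}[\indent Proof]
Since $\Lambda$ is invertible, it suffices to design $v$. Let $k\ge1$. We first find $\Psi\in\SG((W_k\setminus B_k)\times\R^{n-d})$ such that $\Psi(A_k)\subset\intr P_k\times\R^{n-d}$.

Proposition~\ref{prop:simple}(b) shows that $A_k$ is simple in $V_{k-1}\times\R^{n-d}$ and hence in $W_k\times\R^{n-d}$. If $B_k=\emptyset$, then Proposition~\ref{prop:compress} gives $\Psi$. If $B_k\ne\emptyset$, then $P_{k-1}$ is simple in $W_k$, and we apply Proposition~\ref{prop:compress} in $\R^d$ with $A=P_{k-1}$, $D=\intr P_k$, and $B=B_k$. We lift the resulting vector fields to $\R^n$ with zero $z$-component and multiply them by a compactly supported function of $z$ that equals one on $A_k$. This gives $\Psi$.

Choose a compact $F\subset W_k\setminus B_k$ with $\Psi\in\SG(\intr F\times\R^{n-d})$. By Proposition~\ref{prop:attain}, there are maneuvers in $F$ of arbitrarily small duration $\theta<\tau_k$ that take $A_k$ into $\intr P_k\times\R^{n-d}$ while keeping $q\in W_k$. Apply one on $[t_k,t_k+\theta]$. It has $v=0$ for $q\notin F$. Thus, for small $\theta$, each solution that starts in $B_k\times Z$ during the maneuver satisfies $q\in\intr P_k\setminus F$ until the maneuver ends. Hence, a compact set $A'\subset\intr P_k\times\R^{n-d}$ contains $K_k\times Z$ and all states reached from $\Gamma_k$ at time $t_k+\theta$. For $k=0$, let $\theta=0$ and $A'=K_0\times Z$.

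After $t_k+\theta$, brake with the linear feedback that yields $(\frac{\rm d}{{\rm d}t}+\kappa)^{r_j}w_j=0$, where $\kappa\ge1$. For a solution starting at time $s$,
\begin{equation*}
w_j(s+t)=\sum_{i=0}^{r_j-1}\kappa^{-i}w_j^{(i)}(s)\,\varphi_{ij}(\kappa t)\,e^{-\kappa t},
\end{equation*}
where the polynomials $\varphi_{ij}$ do not depend on $\kappa$. Thus, $\int_s^\infty|w_j|\,{\rm d}t=O(1/\kappa)$ uniformly on $A'$. Each $G_j$ is bounded on $P_k$, so for large $\kappa$ all solutions from $A'$ exist and keep $q\in\intr P_k$.

The feedback obtained is a finite sum of smooth functions of $x$ multiplied by indicator functions of time intervals. Replace the indicators by smooth $[0,1]$-valued functions that are close to them in $L^1(I_k)$. By Gr\"onwall's inequality, the solutions from the compact set $\Gamma_k$ change by a uniformly small amount. Since $W_k$ and $\intr P_k$ are open, the conclusion persists.
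\end{proof}

We now convert the backup control into a barrier function for one period.

\begin{proposition}\label{prop:h}
In the setting of Proposition~\ref{prop:backup}, there exist a smooth $h_k\colon\R\times\R^n\to\R$, a compact $X_k\subset W_k\times\R^{n-d}$, and $\varepsilon_k>0$ such that:
\begin{enumerate}
\item $h_k>1$ on $\Gamma_k$.
\item If $t\in[t_k,t_{k+1}+\varepsilon_k]$ and $h_k(t,x)\ge0$, then $x\in X_k$ and $\frac{\partial h_k}{\partial t}+L_fh_k+L_gh_k\,\pi_k>0$ at $(t,x)$.
\item If $h_k(t_{k+1},x)\ge0$, then $q\in\intr P_k$.
\end{enumerate}
\end{proposition}

\begin{proof}[\indent Proof]
Let $Y$ be the compact set of states visited up to time $t_{k+1}$ by the solutions from $\Gamma_k$, and let $Y'\subseteq Y$ be the compact set of their final states. Choose $\rho>0$ such that the closed $2\rho$-neighborhood $X_k$ of $Y$ lies in $W_k\times\R^{n-d}$, and the closed $\rho$-neighborhood of $Y'$ lies in $\intr P_k\times\R^{n-d}$.

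Multiply $f+g\pi_k$ by a smooth compactly supported function of $x$ that equals one on $X_k$. Let $M>0$ bound the norm of the resulting field for $t\in[t_k,t_{k+2}]$, and let $\phi(s;t,x)$ be its solution through $(t,x)$, which is smooth and globally defined. Let $\ell_1,\ell_2\colon\R^n\to[0,1]$ be smooth functions that vanish on $Y$ and $Y'$, respectively, and equal one outside the $\rho$-neighborhoods of these sets. Define
\begin{align}
h_k(t,x)&\triangleq3+\frac{t-t_{k+1}}{T}-4\ell_2(\phi(t_{k+1};t,x))\nonumber\\
&\qquad-\frac{4M}{\rho}\int_t^{t_{k+1}}\ell_1(\phi(s;t,x))\,{\rm d}s,\label{eq:h}
\end{align}
and choose $\varepsilon_k>0$ with $\varepsilon_k(1/T+4M/\rho)<1$.

On $\Gamma_k$, both penalties vanish and $h_k\ge2$, which gives (a). Now let $t\in[t_k,t_{k+1}+\varepsilon_k]$ and $h_k(t,x)\ge0$. Then, $\ell_2(\phi(t_{k+1};t,x))<1$, so $\phi(t_{k+1};t,x)$ is within $\rho$ of $Y'$. This gives (c). If $t\ge t_{k+1}$, then it also gives $x\in X_k$, because $M\varepsilon_k<\rho$. If $t<t_{k+1}$ and $x\notin X_k$, then the solution spends time at least $\rho/M$ where $\ell_1=1$, which yields the contradiction $h_k(t,x)\le-1$. Finally, on $X_k$ the derivative of \eqref{eq:h} along $f+g\pi_k$ is $1/T+4M\ell_1(x)/\rho>0$.
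\end{proof}

Apply Propositions~\ref{prop:backup} and~\ref{prop:h} recursively with
\begin{equation*}
A_k\triangleq\{x\colon h_{k-1}(t_k,x)\ge0\},\qquad k\ge1,
\end{equation*}
which is a compact subset of $P_{k-1}\times\R^{n-d}$ by Proposition~\ref{prop:h}(b),(c). At time $t_k$, we have $h_k>1$ on $A_k$ and $h_{k-1}>1$ on $K_{k-1}\times Z$. Since $X_{k-1}$ is compact, there is a positive $\delta_k<\min\{\tau_k,\varepsilon_{k-1}\}$ such that, for all $t\in[t_k,t_k+\delta_k]$,
\begin{align}
h_{k-1}(t,x)\ge0&\implies h_k(t,x)>1,\label{eq:nest}\\
x\in K_{k-1}\times Z&\implies h_{k-1}(t,x)>1.\label{eq:keep}
\end{align}
Let $p_k\triangleq\eta\circ h_k$ and $\eta_k(t)\triangleq\eta((t-t_k)/\delta_k)$. Define $\psi\triangleq p_0-\frac12$ for $t\in[0,T)$, and for $k\ge1$ and $t\in[t_k,t_{k+1})$ define
\begin{equation}\label{eq:psi}
\psi(t,x)\triangleq[1-\eta_k(t)]p_{k-1}(t,x)+\eta_k(t)p_k(t,x)-\tfrac12 .
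\end{equation}
Let $\SC(t)\triangleq\{x\colon\psi(t,x)\ge0\}$. The convex combination in time is borrowed from \cite{SH}. The next result shows that, because of \eqref{eq:nest}, it satisfies the condition that is assumed in \cite[(A5)]{SH}.

\begin{proposition}\label{prop:psi}
Assume (H1) and (H2). Then:
\begin{enumerate}
\item $\psi$ is causal and smooth on $[0,\infty)\times\R^n$.
\item $\SC(t)\subseteq X_k\subseteq\Ss(t)$ for all $t\in I_k$.
\item If $\psi(t,x)=0$, then there exists $u\in\R^m$ such that $\frac{\partial\psi}{\partial t}+L_f\psi+L_g\psi\,u>0$ at $(t,x)$.
\item On each $E_k$, $\psi=\frac12$ and its first derivatives vanish.
\end{enumerate}
\end{proposition}

\begin{proof}[\indent Proof]
The construction of $h_k$ and $\delta_k$ uses only information available at $t_k$. Formula \eqref{eq:psi} also holds just before $t_k$, where $\eta_k=0$ and $\psi=p_{k-1}-\frac12$. This proves (a).

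If $t\in I_k$ and $\psi(t,x)\ge0$, then either $h_k>0$, or $t<t_k+\delta_k$ and $h_{k-1}>0$. By \eqref{eq:nest}, $h_k>0$ in both cases. Thus, (b) follows from Proposition~\ref{prop:h}(b) and (H1).

To prove (c), let $\psi(t,x)=0$ with $t\in I_k$. By Proposition~\ref{prop:h}(b), on $[t_i,t_{i+1}+\varepsilon_i]$ the derivative of $p_i$ with $u=\pi_i$ is nonnegative, and it is positive where $0<p_i<1$. Likewise, $\dot\eta_k\ge0$, with strict inequality where $0<\eta_k<1$. If $k=0$ or $t>t_k+\delta_k$, then $p_k=\frac12$ and $u=\pi_k$ works. Otherwise, there are two cases.

If $h_{k-1}(t,x)<0$, then $\psi=\eta_kp_k-\frac12$ near $(t,x)$. The two factors have product $\frac12$, so both are positive and at least one is less than one. Hence, $u=\pi_k$ works. If $h_{k-1}(t,x)\ge0$, then \eqref{eq:nest} gives $\psi=\frac12-(1-\eta_k)(1-p_{k-1})$ near $(t,x)$. The same argument shows that $u=\pi_{k-1}$ works.

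Finally, Proposition~\ref{prop:h}(a), \eqref{eq:keep}, and $\delta_k<\tau_k$ give $\psi=\frac12$ on $E_k$. This is the maximum of $\psi$, so the first derivatives vanish at such points with $t>0$. Near the points of $E_0$ with $t=0$, $\psi$ is constant.
\end{proof}

\section{Optimal and Safe Control for All Time}

We use $\psi$ in the optimization of \cite[Section~VI]{SH}. Let $\gamma>0$, and let $\alpha\colon\R\to\R$ be locally Lipschitz and nondecreasing with $\alpha(0)=0$. The problem is to minimize $J(t,x,\hat u)+\frac\gamma2\hat\mu^2$ over $(\hat u,\hat\mu)\in\R^m\times\R$ subject to
\begin{equation}\label{eq:constraint}
\tfrac{\partial\psi}{\partial t}+L_f\psi+L_g\psi\,\hat u+\alpha(\psi)+\hat\mu\psi\ge0 .
\end{equation}
Omitting the arguments $(t,x)$, define
\begin{align*}
\omega&\triangleq\tfrac{\partial\psi}{\partial t}+L_f\psi+L_g\psi\,\ud+\alpha(\psi),\\
\Delta&\triangleq L_g\psi\,Q^{-1}L_g\psi^\rmT+\gamma^{-1}\psi^2 .
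\end{align*}
Let $\lambda\triangleq-\omega/\Delta$ if $\omega<0$, and $\lambda\triangleq0$ otherwise. The control and slack variable are
\begin{equation}\label{eq:u}
u_*\triangleq\ud+\lambda Q^{-1}L_g\psi^\rmT,\qquad\mu_*\triangleq\gamma^{-1}\lambda\psi .
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:robot}, where (H1) and (H2) hold. For any selections (D1) and (D2), let $\psi$ and $u_*$ be given by \eqref{eq:psi} and \eqref{eq:u}. Then:
\begin{enumerate}
\item $u_*$ is well defined, causal, and regular on $[0,\infty)\times\R^n$, and $(u_*,\mu_*)$ is the unique minimizer subject to \eqref{eq:constraint}.
\item For all $s\ge0$ and $x(s)\in\SC(s)$, the system \eqref{eq:robot} with $u=u_*$ has a unique solution on $[s,\infty)$, and $x(t)\in\SC(t)\subseteq\Ss(t)$ for all $t\ge s$.
\item For all $k\in\N$ and $(t,x)\in E_k$, we have $x\in\SC(t)$ and $u_*(t,x)=\ud(t,x)$. In particular, $K_0\times Z\subseteq\SC(0)$ and $K_k\times Z\subseteq\SC(t_{k+1})$.
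\end{enumerate}
\end{theorem}

\begin{proof}[\indent Proof]
If $\Delta=0$, then $\psi=0$ and $L_g\psi=0$, so Proposition~\ref{prop:psi}(c) gives $\omega>0$. Thus, $\lambda=0$ near such a point. Elsewhere, $\lambda=\max\{0,-\omega\}/\Delta$. Hence, $\lambda$, $u_*$, and $\mu_*$ are regular, and they are causal by Proposition~\ref{prop:psi}(a). At $(u_*,\mu_*)$, the left side of \eqref{eq:constraint} equals $\omega+\lambda\Delta=\max\{0,\omega\}$. Therefore, \eqref{eq:u} satisfies the Karush--Kuhn--Tucker conditions with multiplier $\lambda$. The cost is strictly convex, so (a) follows.

To prove (b), consider the unique maximal solution and let $y(t)\triangleq\psi(t,x(t))$. By \eqref{eq:constraint}, $\dot y\ge-\alpha(y)-\mu_*y$. Thus, on each compact interval of existence, $\dot y\ge-L|y|$ for some $L>0$. Since $y(s)\ge0$, Gr\"onwall's inequality gives $y\ge0$. By Proposition~\ref{prop:psi}(b), the solution is safe and lies in the compact set $X_k$ during $I_k$. It therefore cannot escape in finite time.

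On $E_k$, Proposition~\ref{prop:psi}(d) gives $\psi=\frac12$ and $\omega=\alpha(\frac12)\ge0$. Thus, $\lambda=0$, which proves (c).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} holds for every data sequence satisfying (H1) and (H2), and the construction is causal. It therefore applies when $b_k$ and the selections depend on the trajectory. During $[t_k,t_k+\tau_k]$, the control may intervene outside $B_k\times Z$. If $B_k$ is chosen around $q(t_k)$, then a robot that stays in $B_k\times Z$ is not affected by the update.
\end{remark}

The next result shows that the conditions of Theorem~\ref{thm:main} are sharp. It uses the smallest safe set consistent with (H1), which is
\begin{equation}\label{eq:min}
\Ss(t)=\bigcup_{i\in\N\colon t_i\le t\le t_{i+N+1}}O_i\times\R^{n-d}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Consider \eqref{eq:robot}, let $b_0,\ldots,b_k$ be given, and let the safe set be \eqref{eq:min}. Then:
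\begin{enumerate}
\item Assume (H2) holds up to index $k$, and let $K\subset V_k$ be nonempty, compact, and not admissible. There exist $b_{k+1},b_{k+2},\ldots$ satisfying (H2) such that, under every regular feedback, causal or not, some solution that starts in $K\times\{0\}$ at $t_{k+1}$ becomes unsafe or ceases to exist by time $t_{k+N+2}$.
\item Assume a component $U$ of $W_k$ does not meet $V_k$, and let $b_{k+1}=b_k$. Then, no control keeps a solution with $q(t_k)\in U$ safe beyond $t_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}[\indent Proof]
By Proposition~\ref{prop:simple}(c), each component of $V_k$ has a dense cell. Let $O_*$ be the union of these disjoint cells. For all $j>k$, choose $b_j$ with $O_j=O_*$, which is possible because every open set is the positivity set of a smooth function. For $j>k$, we have $O_*\subseteq V_j\subseteq W_j\subseteq V_k$. Since $O_*$ is dense in $V_k$, (H2) holds.

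Suppose that, under a regular feedback, all solutions from $K\times\{0\}$ exist and are safe on $[t_{k+1},t_{k+N+2}]$. By \eqref{eq:min}, they fill a compact subset of $\Omega\triangleq V_k\times\R^{n-d}$ and end in $O_*\times\R^{n-d}$. Approximate the closed-loop vector field, uniformly near this compact set, by a smooth time-varying field with compact support in $\Omega$. By Gr\"onwall's inequality, a sufficiently close approximation has a flow map $\Psi$ with $\Psi(K\times\{0\})\subset O_*\times\R^{n-d}$. This image is compact, so it lies in finitely many of the disjoint cells that make up $O_*\times\R^{n-d}$. Since $\Psi$ is a diffeomorphism of $\Omega$, their preimages are disjoint cells of $\Omega$ that cover $K\times\{0\}$. Thus, $K$ is admissible, and this contradiction proves (a).

To prove (b), note that safety requires $q(t)\in W_k$ on $(t_k,t_{k+1}]$, so $q(t_{k+1})\in U$. Since $U$ is open, $q(t)\in U$ just after $t_{k+1}$. At those times, \eqref{eq:min} requires $q(t)\in V_k$.
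\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp}(a) give an exact characterization. For a nonempty compact $K\subset V_k$, the set $K\times Z$ can be kept safe from time $t_{k+1}$ onward by a regular feedback, for every continuation satisfying (H1) and (H2), if and only if $K$ is admissible. When this is possible, the causal control \eqref{eq:u} achieves it.

\section{Application to a Ground Robot and a Quadrotor}\label{sec:app}

The ground robot of \cite{SH} has position $y\in\R^2$, heading $\vartheta\in\R$, and speed $w_1$, with
\begin{equation*}
\dot y=w_1[\,\cos\vartheta\ \ \sin\vartheta\,]^\rmT,\qquad\dot w_1=u_1,\qquad\dot\vartheta=u_2 .
\end{equation*}
This is \eqref{eq:robot} with $q=(y,\vartheta)$, $r_1=1$, and $r_2=0$, and $G_1$, $G_2$, $[G_1,G_2]$ span $\R^3$. The quadrotor design model of \cite{SH} is $\ddot q=u$ with $q\in\R^3$, which is also of the form \eqref{eq:robot}. Theorem~\ref{thm:main} applies to both.

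For these models, \cite{SH} uses $\psi_1=\frac{\partial\psi_0}{\partial t}+L_f\psi_0+\alpha_0(\psi_0)$, where $\psi_0$ is the time-varying soft maximum and $\alpha_0$ is continuously differentiable and strictly increasing with $\alpha_0(0)=0$. Assumption \cite[(A5)]{SH} requires $L_g\psi_1\ne0$ at each boundary point of $\{\psi_1(t,\cdot)\ge0\}$ where $\frac{\partial\psi_1}{\partial t}+L_f\psi_1\le0$. The following result shows that Theorem~\ref{thm:main} covers cases that \cite[Theorem~2]{SH} does not.

\begin{proposition}\label{prop:fail}
For every choice of the design parameters in \cite{SH}:
\begin{enumerate}
\item For the ground robot, \cite[(A5)]{SH} fails whenever $b_0$ is a smooth function of $y$ and $\{y\colon b_0(y)\ge0\}$ is nonempty and bounded.
\item For $\ddot q=u$ and $N=1$, \cite[(A5)]{SH} fails for some data in which the $O_k$ are overlapping unit balls.
\end{enumerate}
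\end{proposition}

\begin{proof}[\indent Proof]
On $[0,T)$, $\psi_0=b_0$. Take $y$ on the boundary of $\{b_0\ge0\}$, $w_1=0$, and a heading orthogonal to $\nabla b_0(y)$. There, $\psi_1$, $L_g\psi_1$, $\frac{\partial\psi_1}{\partial t}$, and $f$ all vanish. Arbitrarily close rest states have $\psi_1=\alpha_0(b_0)<0$, so this is a boundary point. This proves (a).

For (b), let $b_0=1-\|q\|^2$ and $b_k=1-\|q-a\|^2$ for $k\ge1$, where $\|a\|<2$. On $[T,2T]$, we have $\psi_0=(1-\sigma)b_0+\sigma b_1$, where the weight $\sigma(t)$ goes from $0$ to $1$ and $\dot\sigma(T)=0$. Thus, $\psi_0=\nu-\|q-\sigma a\|^2$, where $\nu\triangleq1-\sigma(1-\sigma)\|a\|^2$.

The function $\dot\nu+\alpha_0(\nu)$ is positive at $T$. If it stays positive, then comparison with the equation $\dot\nu=-\alpha_0(\nu)$ bounds $\nu$ below on $[T,2T]$ by a positive constant independent of $a$. However, $\min\nu=1-\|a\|^2/4$. Hence, for $\|a\|$ close to $2$, there is a time at which $\dot\nu+\alpha_0(\nu)=0$. At that time and at $q=\sigma a$, we have $\psi_1=0$, $L_g\psi_1=0$, $\nabla_q\psi_1=2(\dot\sigma a-\dot q)$, and
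\begin{equation*}
\tfrac{\partial\psi_1}{\partial t}+L_f\psi_1=\ddot\nu+\alpha_0'(\nu)\dot\nu-2\|\dot q-\dot\sigma a\|^2 .
\end{equation*}
For large $\|\dot q\|$, this quantity is negative and $\nabla_q\psi_1\ne0$, so the point is on the boundary and the assumption fails.
\end{proof}

For the ground robot with $b_k$ depending only on $y$, admissibility has a direct meaning. Write $V_k=V_k'\times\R$, and let $K=K'\times\Theta$, where $K'\subset V_k'$ is nonempty and compact and $\Theta$ is a compact interval of headings. By Proposition~\ref{prop:simple}(b),(d), $K$ is admissible if and only if $K'$ surrounds no point outside $V_k'$, and then $K$ is also simple. For example, $K'$ may be a nonempty compact superlevel set, at a positive level, of the soft maximum of $b_{k-N+1},\ldots,b_k$, provided that it surrounds no such point. If the recent scans encircle an obstacle, then Theorem~\ref{thm:sharp}(a) shows that the ring must be cut, whatever composition is used. The cut can be arbitrarily thin and can be relocated at each update.

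\section{Concluding Remarks}

For the robots \eqref{eq:robot}, correct and overlapping perception data suffice for a smooth causal barrier function whose closed-form control is safe for all time. Validity of the barrier function and completeness of solutions are conclusions rather than hypotheses, and the configuration sets that can be certified are exactly the admissible ones.

The result has costs. The function \eqref{eq:h} requires a backup control and its flow, and we give no bound on the effort needed to compute them. The control is bounded on $\SC(t)$ over each period, but we give no bound that is uniform in $k$. Characterizing the sets that can be certified under a prescribed input bound remains open.

\appendices

\section{Proofs of Propositions~\ref{prop:simple} and~\ref{prop:compress}}\label{app:top}

Note that if disjoint cells $U_1,\ldots,U_M$ cover $A$, then each $A\cap U_i$ is compact.

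\begin{proof}[\indent Proof of Proposition~\ref{prop:simple}]
To prove (a), note that the cells $U_i$ also cover every small neighborhood of $A$. If $y$ lies in one of them, then they cover $A\cup\{y\}$. Otherwise, identify $U_i$ with $\R^p$ and replace it by an open ball containing $A\cap U_i$. The new cells have compact closures that omit $y$, so we can add a small ball about $y$.

For (b), the sets $U_i\times\R^s$ are cells. Next, cells that cover $A\times\{0\}$ cover $A\times\varepsilon Z$ for some $\varepsilon>0$. Their images under $(y,z)\mapsto(y,z/\varepsilon)$ cover $A\times Z$.

The first statement of (c) is the classical fact that a star-shaped open subset of $\R^p$ is diffeomorphic to $\R^p$. For the second, give $\Omega$ a complete Riemannian metric. The cut locus of a point is closed and has measure zero, and the exponential map is a diffeomorphism from a star-shaped open set onto its complement \cite[Chapter~10]{lee}.

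For (d), identify $\R^2$ with $\mathbb C$. The first condition implies the second by (b). Assume the second, and suppose that a bounded component $U$ of $\mathbb C\setminus A$ contains a point $a\notin\Omega$. The function $y-a$ has no zero on $\Omega\times\R^s$. It therefore has a continuous logarithm on each cell, and hence on $A$. Extend this logarithm to a continuous $\ell\colon\mathbb C\to\mathbb C$. The function equal to $e^{\ell}$ on $U$ and to $y-a$ elsewhere is continuous and has no zero, yet it has winding number one on large circles. This is impossible, so the third condition holds.

Assume the third condition. The union $\hat A$ of $A$ and the bounded components of its complement is a compact subset of $\Omega$ with connected complement. Hilbert's lemniscate theorem \cite[Section~5.5]{ransford} gives a polynomial $P$ with $\hat A\subset\{|P|<1\}\subseteq\Omega$. The components of $\{|P|<1\}$ are simply connected by the maximum principle, so they are cells by the Riemann mapping theorem. Finitely many of them cover $A$.
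\end{proof}

\begin{proof}[\indent Proof of Proposition~\ref{prop:compress}]
Let $U_1,\ldots,U_M$ be disjoint cells that cover $A$, each meeting $A$, and choose $y_i\in U_i$. If $B=\emptyset$, let $\Omega_0\triangleq\Omega$. Otherwise, $B$ is connected and lies in one cell, say $U_1$. In that case, let $y_1$ be a star center of $B$, let $\Omega_0\triangleq\Omega\setminus\{y_1\}$, and enlarge $A$ by a compact neighborhood $B'\subset U_1\cap D$ of $B$.

For a connected open set $\Omega'$, the orbits of $\SG(\Omega')$ in $\Omega'$ are open, so the action is transitive. Since $p\ge2$, removing finitely many points does not disconnect a component of $\Omega$. Moving one point at a time while fixing the others, we obtain $\Psi_1\in\SG(\Omega_0)$ with $\Psi_1(y_i)\in D$ for all $i$. If $B\neq\emptyset$, then $y_1$ is already in $D$ and is not moved.

Identify $U_i$ with $\R^p$ and $y_i$ with $0$. Choose $0<\rho<R$ such that $\{\|y\|\le\rho\}\subset\Psi_1^{-1}(D)$ and $A\cap U_i\subseteq\{\|y\|\le R\}$. Let $\chi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to one on $[\rho,R]$. The flow of $-\chi(\|y\|)y$ takes $A\cap U_i$ into $\{\|y\|\le\rho\}$ in finite time. Composing these flows gives $\Psi_2\in\SG(\Omega_0)$ with $\Psi_1(\Psi_2(A))\subset D$. This completes the proof if $B=\emptyset$.

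Otherwise, the supports of the fields used so far avoid a neighborhood $U'$ of $y_1$. Let $\chi_1$ be smooth, supported in $B'$, and equal to one on $B$. Since $B$ is star shaped, the flow $\Phi$ of $-\chi_1(y)(y-y_1)$ over a long enough time satisfies $\Phi(B)\subset U'$. Also, $\Phi$ preserves $A$, $D$, and $\Omega$, because each contains $B'$. Thus, $\Psi\triangleq\Phi^{-1}\circ\Psi_1\circ\Psi_2\circ\Phi$ maps $A$ into $D$. It is a composition of flows of the fields pulled back by $\Phi$, whose supports lie in $\Omega\setminus B$.
\end{proof}

\section{Proof of Proposition~\ref{prop:attain}}\label{app:attain}

Write \eqref{eq:robot} as $\dot x=f_0(x)+\sum_jg_j(x)v_j$. Here, $g_j=G_j$ if $r_j=0$, and $g_j=\partial/\partial w_j^{(r_j-1)}$ otherwise. We use the product formulas \cite{nelson}
\begin{align}
e^{X+Y}&=\lim_{\ell\to\infty}\big(e^{X/\ell}\circ e^{Y/\ell}\big)^{\ell},\label{eq:trotter}\\
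e^{[X,Y]}&=\lim_{\ell\to\infty}\big(e^{-Y/\ell}\circ e^{-X/\ell}\circ e^{Y/\ell}\circ e^{X/\ell}\big)^{\ell^2}.\label{eq:comm}
\end{align}
For smooth fields, the convergence is uniform on each compact set on which the left side is defined. In \eqref{eq:trotter}, the intermediate points also converge uniformly to the trajectory of $X+Y$.

\begin{proof}[\indent Proof of Proposition~\ref{prop:attain}]
The identity is attainable, and so are locally uniform limits of attainable maps. A composition $\Psi_2\circ\Psi_1$ of attainable maps is also attainable. Indeed, we choose a maneuver for $\Psi_2$ on a compact neighborhood of $\Psi_1(A)$ and precede it with a sufficiently accurate maneuver for $\Psi_1$ on $A$. The durations and the configuration tolerances add.

Consider the smooth vector fields that vanish for $q\notin F$ and that are bounded together with each of their derivatives. They are complete and form a Lie algebra. Let $\SL$ consist of those $X$ among them for which $e^{sX}$ is attainable for all $s\in\R$. By \eqref{eq:trotter} and \eqref{eq:comm}, $\SL$ is a Lie algebra. Let $\SD$ be the set of smooth functions with compact support in $\intr F\times\R^{n-d}$. Let $\SM$ be the set of smooth fields $Y$ such that $aY\in\SL$ for all $a\in\SD$.

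\emph{Step 1: $g_j\in\SM$.} Let $a\in\SD$, and apply $v_j=Ma$, with the other inputs zero, for time $1/M$. After rescaling time, the vector field is $f_0/M+ag_j$. As $M\to\infty$, its trajectories from a compact set converge uniformly to those of $ag_j$, whose configurations stay in $F\cup\{q\}$. Thus, $e^{ag_j}$ is attainable. The same holds with $sa$ in place of $a$.

For Steps 2 and 3, let $\xi$ be a coordinate of $z$ in channel $j$, and assume that $\Xi\triangleq\partial/\partial\xi\in\SM$. Let $Y\triangleq\partial f_0/\partial\xi$. Then, $Y=G_j$ if $\xi=w_j$, and otherwise $Y$ is the coordinate field of the next lower derivative of $w_j$. Note that $f_0(x+s\Xi)=f_0(x)+sY(x)$. Let $\SD_\xi$ be the set of smooth functions that do not depend on $\xi$ and, as functions of the other coordinates, have compact support in $\intr F\times\R^{n-d-1}$.

\emph{Step 2: $bY\in\SL$ for all $b\in\SD_\xi$.} It suffices to show that $e^{bY}$ is attainable. Fix a compact set $A$, and consider the solutions of
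\begin{equation*}
\dot{\tilde x}=f_0(\tilde x)+Mb(\tilde x)Y(\tilde x),\qquad\tilde x(0)\in A,
\end{equation*}
on $[0,1/M]$. As in Step 1, for large $M$ they exist, end close to $e^{bY}(\tilde x(0))$, and have configurations close to $F\cup\{\tilde q(0)\}$. Fix such an $M$.

Define $S(x)\triangleq x+Mb(x)\Xi$, whose inverse is $x-Mb(x)\Xi$. On any compact set, each of these maps agrees with $e^{a\Xi}$ for some $a\in\SD$, so both are attainable. The curve $x\triangleq S(\tilde x)$ has the same configuration as $\tilde x$. Since $b$ does not depend on $\xi$, it satisfies
\begin{equation*}
\dot x=f_0(x)+M\,L_{f_0}b(x)\,\Xi .
\end{equation*}
These curves fill a compact set, near which $ML_{f_0}b$ agrees with some $a\in\SD$. By \eqref{eq:trotter}, they are approximated uniformly by paths that alternate the attainable map $e^{a\Xi/(M\ell)}$ with arcs of $f_0$. The arcs use $v=0$ and have total duration $1/M$.

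Fix a large $\ell$, precede this path with $S$, and follow it with $S^{-1}$. Now replace each of the finitely many attainable maps by a sufficiently short and accurate maneuver. The resulting maneuver lasts less than $2/M$ and ends arbitrarily close to $\tilde x(1/M)$. Its configuration stays arbitrarily close to the union of $F$ and the configuration path of $\tilde x$. Since $M$ can be arbitrarily large, $e^{bY}$ is attainable.

\emph{Step 3: $Y\in\SM$.} Since $m\ge2$, we can take $X\triangleq g_l$ with $l\ne j$. This field is in $\SM$, vanishes nowhere, and has no $\xi$-component. Let $a\in\SD$, and let $\chi\in\SD_\xi$ equal one near the support of $a$. For each coordinate $x_i$ other than $\xi$,
\begin{equation*}
[aX,\,x_i\chi Y]-[ax_iX,\,\chi Y]=aX_iY+aY_iX,
\end{equation*}
where $X_i$ and $Y_i$ are the $i$th components of $X$ and $Y$. By Steps 1 and 2, the left side and $aY_iX$ are in $\SL$. Hence, $aX_iY\in\SL$. Replacing $a$ by $aX_i/\|X\|^2$ and summing over $i$ gives $aY\in\SL$.

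\emph{Step 4: Conclusion.} Starting from Step 1 and descending each integrator chain with Steps 2 and 3, we find that $\SM$ contains every coordinate field of $z$ and every $G_j$. Next, let $X,Y\in\SM$ and $a\in\SD$, and let $\chi\in\SD$ equal one near the support of $a$. Then,
\begin{equation*}
a[X,Y]=[aX,\chi Y]+(L_Ya)X\in\SL ,
\end{equation*}
so $\SM$ is closed under brackets. Since $G_1,\ldots,G_m$ are bracket generating, $\SM$ spans $\R^n$ at every point. By a partition of unity, every smooth field with compact support in $\intr F\times\R^{n-d}$ is a finite sum of fields $aY$ with $a\in\SD$ and $Y\in\SM$. It therefore belongs to $\SL$. Since compositions of attainable maps are attainable, the result follows.
\end{proof}

\end{document}
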